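# Risk Budgets in Sequential Hedging Games Dualize to Martingale Transport with a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

A player hedges a claim with values in $[0,1]$ against an adversary, and the sum of the player's squared trading gains may not exceed $b$ on any path. We determine the cost of this *risk budget* when price moves are small.

Let $d$ prices move freely in a convex body from an interior point $x$, and let $g$ be any Borel payoff of the final prices. As the horizon grows and then the jump size vanishes, the minimax price converges to $\sup_Q\rho_b(g_\#Q)$, where $Q$ ranges over finitely supported laws with mean $x$. Here $\rho_b(\mu)$ is the supremum of the points from which Brownian motion can be stopped with law $\mu$ without passing the top of $\mu$ before time $b$. We compute it from the melting time of a one-dimensional Stefan problem. A nearly optimal hedge trades one fixed portfolio.

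For games with a fixed symmetric move set and continuous path-dependent claims with bounded differences, we prove a finite-horizon duality with an explicit error. As the differences vanish, a claim of frictionless price $p$ costs at most $F_b(p)+o(1)$ for an explicit function $F_b$, uniformly in dimension and horizon.

In the variance-constrained game of Abernethy, Frongillo and Wibisono, we identify the limiting price of every payoff that is uniformly continuous in the log-price. It exceeds the Black–Scholes price (the American one for nonconvex payoffs) by at most $(2/\pi+o(1))e^{-\pi^2b/2}$ as $b\to\infty$. Digital calls have limiting price exactly $F_b(p)$, so both the exponent and the constant are sharp.

## 1 Introduction

Abernethy, Frongillo and Wibisono [2] showed that the minimax price of a convex option against a variance-constrained adversary tends to the Black–Scholes price. They asked whether this remains approximately true for an investor with a fixed budget.

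Chen [6] studied budgets on the size of the position. He showed that a per-step bound is dual to an $L_1$ relaxation of the martingale constraint. For increasing convex payoffs, he found that a bound below the Lipschitz constant makes the price diverge at rate $e^{\sqrt{cn}}$, where $c$ is the total variance and $n$ the number of rounds. An aggregate bound also leads to divergence. Path-dependent claims were left open.

We place the budget on risk. If $a_m$ is the player's gain in round $m$, we require
$$\sum_m a_m^2\le b\qquad\text{on every path.}$$
This treats the player as [1] treats the adversary. The constraint does not depend on whether positions are counted in shares or dollars, or on how the assets are repackaged. It couples all rounds, and the player's position determines how fast the budget is spent.

Its dual has a simple form. Measure time by the variance of the player's wealth. The risk budget then corresponds to enforcing the martingale constraint only until this clock reads $b$.

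**Contributions.** All claims take values in $[0,1]$. Other bounded claims follow by translation and scaling.

1. **Exact model-free price** (theorem 5.1). Suppose prices are restricted only to a convex body and start in its interior. In the small-jump limit, every Borel European payoff has price $\sup_Q\rho_b(g_\#Q)$. Up to an arbitrarily small error, the hedge holds varying multiples of a single portfolio.
2. **Solution of the transport problem** (theorem 2.3). For finitely supported $\mu$, the problem defining $\rho_b(\mu)$ is solved by Rost's filling rule.
3. **Finite-horizon bridge** (theorem 4.3). Suppose the moves range over a fixed compact symmetric set, and the claim is continuous and changes by at most $\delta$ when one move changes. The game value then equals a relaxed martingale problem up to $5\sqrt{\delta/b}$, for $\delta\le\min(1/2,b/25)$. Path dependence is allowed.
4. **Universal premium** (theorem 6.1). In the same games, the price is at most $F_b(p)+o(1)$ as $\delta\to0$, where $p$ is the frictionless price. The error is uniform in the claim, the dimension and the horizon.
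5. **The option pricing game** (theorems 7.1 and 7.2). For every vanishing support radius allowed in [6], the risk-budgeted value converges when the payoff is uniformly continuous in the log-price. We give its limit, the sharp worst-case premium, and a closed form for digital calls.

**Organization.** §2 solves the transport problem and §3 defines the games. §4 proves the bridge. §5 gives the model-free price, §6 the premium bound, and §7 the application to option pricing. §§8–9 discuss related work and open problems.

## 2 Martingale Transport with a Deadline

### 2.1 Setup

Fix $b>0$. Throughout, $B$ is a Brownian motion in a filtration that may carry additional randomness.

**Definition 2.1.** Let $\mu$ be a probability measure with bounded support, and let $M=\max\operatorname{supp}\mu$. A point $v$ is *$b$-feasible* for $\mu$ if, with $B_0=v$, there is an almost surely finite stopping time $\tau$ such that
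$$B_\tau\sim\mu,\qquad B_t\le M\quad\text{for all }t\le\tau\wedge b.$$
Let $\rho_b(\mu)$ be the supremum of the $b$-feasible points.

If the ceiling were imposed for all $t\le\tau$, the stopped process would be a submartingale and $v$ could not exceed the mean of $\mu$. The deadline relaxes this constraint.

**Lemma 2.2.**

(a) *The point $v$ is $b$-feasible if and only if there are a stopping time $\sigma\le b$ and a random variable $Y\sim\mu$ such that $B$ is bounded above by a constant on $[0,\sigma]$ and $B_\sigma\le Y$ on $\{\sigma<b\}$.*

(b) *Feasibility is preserved when $v$ is lowered or $\mu$ is raised in stochastic order. The point $\min\operatorname{supp}\mu$ is feasible.*

(c) *If $v>0$ is feasible for $\mu$ and $0<\alpha<1$, then $(1-\alpha)v$ is feasible for $(1-\alpha)\mu+\alpha\delta_0$.*

*Proof.* (a) Given $\tau$, take $\sigma=\tau\wedge b$ and $Y=B_\tau$.

Conversely, let $\sigma$ and $Y$ be given. We first show that $B\le M$ on $[0,\sigma]$. Otherwise the event $\{t<\sigma,\ B_t>M\}$ has positive probability for some fixed $t<b$. From there, with positive probability, $B$ climbs above the assumed bound before time $b$ without returning to $M$. It cannot be stopped during the climb, because $B_\sigma\le M$ on $\{\sigma<b\}$. This is a contradiction.

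Now redraw $Y$ from its conditional law given $(\sigma,B_\sigma)$, using independent randomness. Let $\tau$ be the first time from $\sigma$ on at which $B=Y$. On $\{\sigma<b\}$ the path stays below $Y\le M$ between $\sigma$ and $\tau$. On $\{\sigma=b\}$ nothing further is required.

(b) This follows from (a), with $\sigma=0$ for the last assertion.

(c) Run $B$ from $(1-\alpha)v$ until it hits $0$ or $v$. Stop at $0$, which has probability $\alpha$. From $v$, follow the given rule. □

### 2.2 Solution by the filling rule

Let $\mu=\sum_ip_i\delta_{w_i}$ be finitely supported, and let $v<M$ not be an atom. Regard $w_i$ as a sink of capacity $p_i$. Stop $B$ when it hits a sink that is not yet full. A sink becomes full at the deterministic time when the probability of having stopped there reaches its capacity.

There are finitely many filling times, so this defines by induction a stopping time $\tau^*$ of the natural filtration of $B$. Survival to any finite time has positive probability, so some sink is never full. By recurrence $\tau^*<\infty$. The stopped law is a probability measure dominated by $\mu$, and hence equals $\mu$.

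This is Rost's filling rule [14]. It describes a one-phase Stefan problem in which a unit of heat released at $v$ melts ice distributed as $\mu$. Define the *melting time* $t_\mu(v)\in(0,\infty]$ as the time when the top sink $M$ becomes full.

**Theorem 2.3 (Melting criterion).** *Let $\mu$ be finitely supported and let $v<M$ not be an atom. Then $v$ is $b$-feasible if and only if $t_\mu(v)\ge b$, and in that case $\tau^*$ satisfies definition 2.1. Consequently*
$$\rho_b(\mu)=\sup\{v<M:\ v\notin\operatorname{supp}\mu,\ t_\mu(v)\ge b\}.$$

*Proof.* If $t_\mu(v)\ge b$, no unstopped path passes $M$ before time $b$.

For the converse, let $\tau$ satisfy definition 2.1. Put $\nu_i(t)=\mathbb P(\tau\le t,\ B_\tau=w_i)\le p_i$, and let $k_t$ be the heat kernel. By the strong Markov property, the expected occupation measure of $B$ on $[0,\tau\wedge t]$ has the continuous density
$$\ell(w,t)=\int_0^tk_s(w-v)\,ds-\sum_i\int_0^tk_{t-s}(w-w_i)\nu_i(s)\,ds\ \ge0.$$
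Define $\nu_i^*$ and $\ell^*$ in the same way from $\tau^*$. The continuous function $f=\ell^*-\ell$ vanishes at $t=0$ and at spatial infinity. In the sense of distributions,
$$\partial_tf-\tfrac12\partial_{ww}f=\sum_i(\nu_i-\nu_i^*)\delta_{w_i}.$$
If $f(w_i,t)>0$, then $\ell^*(w_i,t)>0$. Hence sink $i$ is full and $\nu_i^*(t)=p_i\ge\nu_i(t)$. So $f$ is a subsolution on the open set $\{f>0\}$, and the maximum principle gives $\ell^*\le\ell$.

Since $\ell(\cdot,b)$ vanishes above $M$, so does $\ell^*(\cdot,b)$. If $t_\mu(v)<b$, every sink above $v$ would be full before time $b$. Surviving paths would then spend time above $M$ with positive probability, which is impossible. The formula for $\rho_b$ follows from lemma 2.2(b). □

### 2.3 Binary laws are extremal

Let $\Psi(w,t)$ be the probability that Brownian motion from $w\in[0,1]$ reaches $1$ before reaching $0$ and before time $t>0$:
$$\Psi(w,t)=w+\frac2\pi\sum_{k\ge1}\frac{(-1)^k}{k}\sin(k\pi w)\,e^{-k^2\pi^2t/2}.\tag{1}$$
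It solves $\Psi_t=\frac12\Psi_{ww}$. It is nondecreasing in $w$ by coupling, and $\Psi_w>0$ on $(0,1)$ by the strong maximum principle. Let $F_t=F(\cdot,t):[0,1]\to[0,1]$ be the inverse of $\Psi(\cdot,t)$. Implicit differentiation gives
$$\tfrac12\partial_{pp}F=(\partial_pF)^2\,\partial_tF.\tag{2}$$

**Proposition 2.4.** *If $\mu$ is supported in $[0,1]$ and has mean $p$, then $\rho_b(\mu)\le F_b(p)$. Equality holds if $\mu$ is supported in $\{0,1\}$.*

*Proof.* Let $v\in(0,1)$ be feasible with stopping time $\tau$, and let $T_0,T_1$ be the hitting times of $0$ and $1$. On $\{T_1<b\}$ the ceiling forces $\tau\le T_1$ almost surely. Hence
$$\Psi(v,b)\le\mathbb P(\tau<b\wedge T_0,\ T_1<T_0)=\mathbb E[B_\tau;\ \tau<b\wedge T_0]\le p.$$
This proves the inequality.

Now let $\mu=(1-p)\delta_0+p\delta_1$ with $0<p<v<1$. Until the top sink fills, the sink at $0$ receives mass at most $1-v<1-p$. So $t_\mu(v)\ge b$ exactly when $\Psi(v,b)\le p$. Since $F_b(p)>p$, theorem 2.3 gives equality. The cases $p=0,1$ are trivial. □

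## 3 Sequential Games with Risk Budgets

**Definition 3.1.** A game consists of a compact set $\Omega\subset(\mathbb R^d)^n$ of move sequences, containing the zero sequence, and a Borel claim $\xi:\Omega\to[0,1]$. A strategy is a sequence of Borel maps $\Delta_m(z_1,\dots,z_{m-1})\in\mathbb R^d$. Its gains are $a_m=\langle\Delta_m,z_m\rangle$. The value is
$$V(b)=\inf\Big\{v:\ \text{some strategy has } v+\sum_ma_m\ge\xi\ \text{ and }\ \sum_ma_m^2\le b\ \text{ on }\Omega\Big\}.$$

The moves may be price increments, with $\Delta_m$ in shares, or returns, with $\Delta_m$ in dollars. Always $0\le V\le1$. Scaling a strategy and its capital by $\sqrt{b/b'}$, and adding $1-\sqrt{b/b'}$ in cash, shows that
$$0\le V(b)-V(b')\le1-\sqrt{b/b'}\qquad(0\le b<b').\tag{3}$$

We use two families of games.

- **Product games with differences $\delta$.** Here $\Omega=Z^n$, where $Z$ is compact and $0\in Z=-Z$. The claim is continuous and changes by at most $\delta\in(0,1/2]$ when one move is changed.
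- **The model-free game.** Here $D\subset\mathbb R^d$ is compact and convex, and $x$ is an interior point. The set $\Omega$ consists of all sequences with $|z_m|\le\zeta$ and $x_m:=x+z_1+\dots+z_m\in D$. The claim is $g(x_n)$.

## 4 The Bridge: Risk Budgets as Relaxed Martingale Constraints

### 4.1 Shadow martingales

Without a budget, a martingale that ends below the claim gives a lower bound on the price. With a budget, the martingale is excused on paths where its own quadratic variation is too large for the player to match.

**Lemma 4.1 (Shadow lemma).** *Let $\lambda,\varepsilon,\eta>0$. Let $(z_m,y_m)_{m\le n}$ be a martingale difference sequence in some filtration, with $z\in\Omega$ and $|y_m|\le1/\lambda$. Let $N_0$ be a constant, and suppose $N_n:=N_0+\sum_my_m\le2$. Put*
$$E=\{N_n\le\xi(z)+\varepsilon\}\cup\Big\{\sum_my_m^2\ge(\sqrt b+\eta)^2\Big\}.$$
*If*
$$\max\{e^{-\lambda\varepsilon},\,e^{2\lambda-\lambda^2\eta^2/4}\}+e^{2\lambda}\,\mathbb P(E^c)<1,\tag{4}$$
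*then $V(b)\ge N_0-2\varepsilon$.*

*Proof.* Suppose a strategy succeeds from capital $N_0-2\varepsilon$. Put $u_m=y_m-a_m$ and $\Pi=\prod_m(1+\lambda u_m)_+$. The $u_m$ are bounded martingale differences, so $\mathbb E\Pi\ge1$.

The elementary inequality $(1+s)_+\le\exp(s-\frac14\min(s^2,1))$ gives
$$\Pi\le\exp\Big(\lambda\sum_mu_m-\frac{\lambda^2}4\sum_m\min(|u_m|,1/\lambda)^2\Big).$$
Since the strategy succeeds, $\sum_mu_m\le N_n-\xi-2\varepsilon\le2$. Hence $\Pi\le e^{2\lambda}$ always, and $\Pi\le e^{-\lambda\varepsilon}$ on the first part of $E$.

For the second part, note that $|y_m|\le|a_m|+\min(|u_m|,1/\lambda)$. The triangle inequality in $\ell_2$ gives $\sum_m\min(|u_m|,1/\lambda)^2\ge\eta^2$ there, so $\Pi\le e^{2\lambda-\lambda^2\eta^2/4}$. Now (4) yields $\mathbb E\Pi<1$, a contradiction. □

For given $\varepsilon$ and $\eta$, condition (4) holds if we first choose $\lambda$ large and then make $\mathbb P(E^c)$ small.

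### 4.2 Backward induction bridge

**Definition 4.2.** In a product game with differences $\delta$, let $R(b)$ be the supremum of $N_0$ over martingale difference sequences $(z_m,y_m)$ such that $z_m\in Z$, $|y_m|\le2\delta$, $N_n\le2$, and
$$N_n\le\xi(z)\quad\text{on}\quad\Big\{\sum_my_m^2<b\Big\}.$$

**Theorem 4.3 (Bridge).** *In every product game with differences $\delta$, and for $b\ge25\delta$,*
$$R(b)-5\sqrt{\delta/b}\ \le\ V(b)\ \le\ R(b)+5\delta/b.$$

*Proof. Lower bound.* Apply lemma 4.1 with $\lambda=1/(2\delta)$, $\eta=5\sqrt\delta$ and budget $(\sqrt b-\eta)^2$. Then $\mathbb P(E^c)=0$, and (4) holds for every $\varepsilon>0$. Thus $R(b)\le V((\sqrt b-\eta)^2)$, and (3) gives the bound.

*A penalized recursion.* Put $\Lambda=1/(8\delta)$ and $\kappa(a)=\min(a^2,4\delta^2)$. We construct functions $W_m(\omega,q)$ of the history $\omega\in Z^m$ and the variance $q\ge0$ spent so far. Start from
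$$W_n(\omega,q)=\xi(\omega)+\Lambda(q-b)_+.$$
We maintain three properties.

1. $W_m$ has differences at most $\delta$ in the moves and is continuous in them, uniformly in $q$.
2. $W_m$ is nondecreasing and $\Lambda$-Lipschitz in $q$.
3. $0\le W_m(\omega,q)-\Lambda(q-b)_+\le\max\xi$, where the maximum is over continuations of $\omega$.

Fix $\omega\in Z^{m-1}$ and $q$. The map $a\mapsto a-W_m(\omega z,q+\kappa(a))$ has slopes in $[\frac12,\frac32]$. So for each $w\in\mathbb R$ there is a unique $y=y(z,w)$ with
$$w+y=W_m(\omega z,q+\kappa(y)).\tag{5}$$
It is continuous, has slopes in $[-2,-\frac23]$ as a function of $w$, and oscillates by at most $2\delta$ in $z$. Define $W_{m-1}(\omega,q)$ as the unique $w$ for which
$$\max_\pi\int y(z,w)\,\pi(dz)=0,\tag{6}$$
where $\pi$ ranges over the mean-zero laws on $Z$. At this $w$ we have $|y|\le2\delta$. By Carathéodory's theorem, some finitely supported $\pi$ attains the maximum.

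The operation $W_m\mapsto W_{m-1}$ is monotone, and it commutes with adding constants and with shifting $q$. It therefore preserves properties 1 and 2. For property 3, equation (5) gives $y\ge0$ at $w=\Lambda(q-b)_+$ and $y\le0$ at $w=\max\xi+\Lambda(q-b)_+$. Write $W_0$ for the value at the empty history with $q=0$.

*The player.* By (6), the concave envelope of $y(\cdot,w)$ vanishes at $0$. This point lies in the relative interior of $\operatorname{conv}Z$, so some $\Delta$ satisfies $\langle\Delta,z\rangle\ge y(z,w)$ on $Z$. Choose the one of least norm, which is a Borel choice. Symmetry of $Z$ gives $|\langle\Delta,z\rangle|\le2\delta$. By (5), the gain $a=\langle\Delta,z\rangle$ satisfies
$$w+a\ge W_m(\omega z,q+a^2).$$
Starting from $W_0$, the player's wealth therefore dominates $W_m$ in every round.

Let the player stop trading once wealth reaches $1$. Before then, property 3 gives $q<b+1/\Lambda$. The total variance spent is at most $b+8\delta+4\delta^2\le b+10\delta$. By (3),
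$$V(b)\le W_0+5\delta/b.\tag{7}$$

*The adversary.* Draw each move from an optimal $\pi$ in (6). Let $y_m$ be the corresponding solution of (5), and put $q_m=\sum_{j\le m}y_j^2$. Then $N_m=W_m(z_1,\dots,z_m,q_m)$ is a martingale with increments $y_m$. Freeze both $N$ and the moves once $q_m\ge b$.

Property 3 gives $0\le N\le1+2\delta$, and $N_n=\xi$ on $\{q_n<b\}$. Hence $W_0\le R(b)$, and (7) completes the proof. □

## 5 Exact Prices in the Model-Free Game

Let $V^\zeta(x,b)$ be the supremum over $n$ of the values of the model-free game. These values increase with $n$, since the adversary may stand still. Write $g_\#Q$ for the law of $g(Y)$ when $Y\sim Q$.

**Theorem 5.1 (Exact price).** *Let $D\subset\mathbb R^d$ be compact and convex, let $x$ be an interior point, and let $g:D\to[0,1]$ be Borel. For every $b>0$,*
$$\lim_{\zeta\downarrow0}V^\zeta(x,b)=\sup_Q\rho_b(g_\#Q),\tag{8}$$
*where $Q$ ranges over the finitely supported laws on $D$ with mean $x$.*

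*From any capital above this limit, one strategy succeeds for all $n$ and all sufficiently small $\zeta$. Its positions are multiples of a fixed vector $\theta$, and depend only on current wealth and the variance spent.*

*Proof.* Denote the right side of (8) by $\rho$. Lemma 2.2(b) gives $\rho\ge0$.

*Lower bound.* Fix $Q$ and a point $v<\rho_b(g_\#Q)$ that is not an atom of $g_\#Q$. Let $\tau^*$ be the filling rule from $v$. Use the time-one value of an independent Brownian motion to draw $Y$ from $Q(\,\cdot\mid g=B_{\tau^*})$. Then $Y\sim Q$.

In the filtration of the two Brownian motions, put
$$X_t=\mathbb E[Y\mid\mathcal F_t],\qquad N_t=B_{t\wedge\tau^*\wedge b}.$$
Both are continuous martingales. The process $X$ starts at $x$, stays in $D$, and equals $Y$ from time $\tau^*\vee1$ on. Theorem 2.3 gives $N\le1$. On $\{\tau^*<b\}$ we have $N_\infty=g(Y)$, and otherwise $\langle N\rangle_\infty=b$.

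Fix $\varepsilon>0$, $b'<b$ and $0<\eta<\sqrt b-\sqrt{b'}$. Choose $\lambda$ so that the maximum in (4) is below $1/2$. Sample $(X,N)$ each time one of $t$, $X$, $N$ has moved by $\gamma\le\min(\zeta,1/\lambda)$. As $\gamma\to0$, the sampled quadratic variation of $N$ tends in probability to $\tau^*\wedge b$. For fixed $\gamma$, the $n$th sampling time exceeds $\tau^*\vee1$ with probability tending to one.

Lemma 4.1 therefore applies for small $\gamma$ and large $n$, and gives $V^\zeta(x,b')\ge v-2\varepsilon$. By (3), $V^\zeta(x,b)\ge\rho$ for every $\zeta>0$.

*Upper bound.* Let $v>\rho$ and $M=\sup g$. If $v\ge M$, no trading is needed. Otherwise fix $\varepsilon>0$ with $v+2\varepsilon<M$, and fix $M'\in(M-\varepsilon,M)$. We construct a hedge from capital $v+2\varepsilon$.

*Step 1: the portfolio.* Start $B$ at $v$. Consider the random variables $Y$ with finitely many values in $D$ for which some stopping time $\sigma\le b$ satisfies
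$$B\le M'\text{ on }[0,\sigma],\qquad B_\sigma\le g(Y)\text{ on }\{\sigma<b\}.$$
Let $\mathcal K$ be the set of their means. It is nonempty, and it is convex by randomization.

We claim that $x\notin\overline{\mathcal K}$. Otherwise, since $x$ is interior, for each $\alpha\in(0,1)$ we can write $x=(1-\alpha)\mathbb EY+\alpha x'$ with $Y$ as above and $x'\in D$. By lemma 2.2, the law $Q=(1-\alpha)\operatorname{Law}(Y)+\alpha\delta_{x'}$ has $\rho_b(g_\#Q)\ge(1-\alpha)v$. For small $\alpha$ this contradicts $v>\rho$.

Hence there are $\theta\in\mathbb R^d$ and $\alpha>0$ with
$$\sup_{k\in\mathcal K}\langle\theta,k\rangle+\alpha(b+6)<\langle\theta,x\rangle.\tag{9}$$

*Step 2: a stopping problem in the wealth variable.* Put
$$H=\max_{y\in D}\langle\theta,y\rangle,\qquad h(w)=\sup\{\langle\theta,y\rangle:\ y\in D,\ g(y)\ge w\}\quad(w\le M').$$
The function $h$ is bounded and nonincreasing.

Take a grid $0=t_0<\dots<t_k=b$. Let $B$ be stopped on reaching $M'$ or at time $b$, and optionally at any earlier grid time. The reward is $h(B_\sigma)$ if $\sigma<b$ and $H$ if $\sigma=b$. Let $u(w,t)$ be the optimal expected reward from $(w,t)$, and set $u=H$ for $t\ge b$ and $w<M'$.

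Backward induction over the grid shows that an optimal rule exists and that $u$ is nonincreasing in $w$. It also shows that $u$ solves the backward heat equation between grid times and can only jump down as $t$ crosses one. Thus
$$u_t+\tfrac12u_{ww}\le0\quad\text{in distributions on }\{w<M',\ t>0\}.$$

We have
$$u(v,0)\le\sup_{k\in\mathcal K}\langle\theta,k\rangle.\tag{10}$$
To see this, restrict the suprema defining $H$ and $h$ to increasing finite subsets of $D$, each containing a point with $g\ge M'$. These subsets can be chosen so that the restricted suprema converge everywhere. It suffices to include maximizing sequences for $H$, for rational $w$, for $w=M'$, and for the countably many discontinuities of $h$. Under the optimal rule, each restricted reward equals $\langle\theta,Y\rangle$ for a variable $Y$ as in step 1. Monotone convergence gives (10).

If the grid is fine enough, then for $y\in D$, $w'<M'$ and $t\ge0$,
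$$g(y)>w'+\varepsilon\quad\Longrightarrow\quad u(w',t)\ge\langle\theta,y\rangle-\alpha.\tag{11}$$
Indeed, stop at the next grid time. With probability close to one, $B$ has risen by less than $\varepsilon$, and then the reward is at least $\langle\theta,y\rangle$.

Fix such a grid. Choose $r_0>0$ such that $u(v,r)\le u(v,0)+\alpha$ for $0<r<r_0$.

*Step 3: smoothing.* Let $\varphi$ be a smooth probability density with compact support in $(\varepsilon,2\varepsilon)\times(0,r_0)$. For $w\le M'+\varepsilon$ and $0\le t\le b+1$, define
$$U(w,t)=\iint u(w-s,t+r)\,\varphi(s,r)\,ds\,dr+\alpha(b+5-w-t).$$
The last term is at least $2\alpha$. The function $U$ is smooth, with bounded derivatives of every positive order. It has four further properties.

1. $U_w\le-\alpha$ and $U_t+\frac12U_{ww}\le-\alpha$.
2. $U(v+2\varepsilon,0)<\langle\theta,x\rangle$, by (9), (10) and monotonicity of $u$.
3. $U(w,t)>\langle\theta,y\rangle$ whenever $g(y)>w$, by (11).
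4. $U(w,t)>H$ for $t\ge b$.

*Step 4: the hedge.* With wealth $w<M$ and variance $t$ spent, hold
$$\Delta=\theta/U_w(w,t).$$
Hold nothing once $w\ge M$. The gain $a=\langle\theta,z\rangle/U_w$ satisfies $|a|\le|\theta|\zeta/\alpha$. For small $\zeta$ and $t<b$, the next state lies in the domain of $U$. Taylor's formula and property 1 give
$$U(w+a,t+a^2)\le U(w,t)+U_wa-\alpha a^2+C|a|^3\le U(w,t)+\langle\theta,z\rangle.$$
By property 2, the inequality $U(w_m,t_m)\le\langle\theta,x_m\rangle$ holds up to and including the last trading round. Property 4 then keeps $t_m<b$. At the end, either wealth is at least $M$, or property 3 gives $w_n\ge g(x_n)$.

So $V^\zeta(x,b)\le v+2\varepsilon$ for small $\zeta$. Let $\varepsilon\downarrow0$ and $v\downarrow\rho$. □

**Corollary 5.2 (State prices).** *Let $D$ be a simplex, and let the interior point $x$ have barycentric coordinates $p_i$. Suppose $g$ equals $w_i\in[0,1]$ at vertex $i$ and $\min_iw_i$ elsewhere. Then the limiting price is $\rho_b(\sum_ip_i\delta_{w_i})$.*

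*Proof.* A law with mean $x$ gives vertex $i$ mass at most $p_i$. So $g_\#Q$ is stochastically largest when $Q$ is carried by the vertices. Apply lemma 2.2(b). □

Thus, with one security for each of finitely many outcomes, the price is found by locating the heat source whose melting time is $b$.

## 6 Premium Characterization

In a product game, let $p(\xi)$ be the largest expectation of $\xi$ under laws for which the moves are martingale differences. This is the classical frictionless superhedging price.

**Theorem 6.1 (Universal premium).** *For all $b,\varepsilon>0$ there is $\delta_0=\delta_0(b,\varepsilon)>0$ such that every product game with differences at most $\delta_0$ satisfies*
$$p(\xi)\le V(b)\le F_b(p(\xi))+\varepsilon.$$
*The constant $\delta_0$ does not depend on $n$, $d$, $Z$ or $\xi$. Moreover,*
$$\Phi_b:=\max_{0\le p\le1}\big(F_b(p)-p\big)=\frac2\pi e^{-\pi^2b/2}(1+o(1))\qquad(b\to\infty).$$

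*Proof.* The lower bound follows by taking expectations.

For the upper bound, run the recursion of theorem 4.3 with $\Lambda=0$. It gives a frictionless hedge from any capital $p\ge p(\xi)$, with nonnegative wealth $P_m$ and gains bounded by $2\delta$. Take $p\in(0,1]$, and stop this hedge once $P_m\ge1$. Then $P$ stays in $D=[0,2]$, and $\min(P_n,1)\ge\xi$.

Treat $P$ as an asset. A position in $P$ is a position in the original assets with the same gains. Hence $V(b)\le V^{2\delta}(p,b)$ for the model-free game on $D$ with $g(y)=\min(y,1)$. By theorem 5.1 and proposition 2.4, the limit of the right side as $\delta\to0$ is at most $F_b(p)$. Since $F_b$ is uniformly continuous, finitely many values of $p$ suffice for a given $\varepsilon$. This gives the uniformity.

Finally $\Phi_b=\max_w(w-\Psi(w,b))$, and the asymptotics follow from (1). □

## 7 Application: Robust Option Pricing

### 7.1 The limiting price

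We use the adversary of [2] with the support radii of [6]. Fix $c>0$. Let $h_n=\sqrt{e^{c/n}-1}$, and let $h_n\le\zeta_n<1$ with $\zeta_n\to0$. The adversary chooses any law for the returns such that
$$|z_m|\le\zeta_n,\qquad\mathbb E[z_m^2\mid\mathcal F_{m-1}]\le h_n^2.$$
Drift is allowed. Put $S_n=\prod_m(1+z_m)$ and
$$V_n(g,b)=\inf_\Delta\sup_{\mathbb P}\ \mathbb E\Big[g(S_n)-\sum_m\Delta_mz_m\Big],$$
where strategies must satisfy $\sum_m(\Delta_mz_m)^2\le b$ on all of $[-\zeta_n,\zeta_n]^n$.

Let $R_c(g,b)$ be the supremum of the constant $N_0$ over pairs $(S,N)$ of continuous martingales on $[0,1]$, in a common filtration, such that
$$S>0,\quad S_0=1,\quad\langle\log S\rangle_1\le c,\quad0\le N\le1,\quad N_1\le g(S_1)\text{ on }\{\langle N\rangle_1<b\}.\tag{12}$$

**Theorem 7.1.** *Let $g:(0,\infty)\to[0,1]$, and suppose $x\mapsto g(e^x)$ is uniformly continuous. Then $V_n(g,b)\to R_c(g,b)$ for every $b>0$.*

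We use the following standard fact [11, §§VI.3, VI.4, VI.6, IX.1]. Let $Y^n$ be square-integrable vector martingales with bounded initial values, and with jumps bounded by constants tending to zero. Suppose the trace of the predictable variation of $Y^n$ increases by at most $t-s+o(1)$ on each interval $[s,t]$, uniformly. Then along a subsequence $(Y^n,[Y^n])$ converges in law, locally uniformly, to $(Y,\langle Y\rangle)$, where $Y$ is a continuous local martingale.

*Proof. Upper bound.* Put $c_n=nh_n^2\to c$ and $e_n=\sqrt{\zeta_n}$. Let $\chi_n$ equal $1$ up to $c_n+e_n$, equal $0$ from $c_n+2e_n$ on, and be linear in between. The claim
$$\xi_n=g(S_n)\,\chi_n\Big(\sum_mz_m^2\Big)$$
defines a product game on $[-\zeta_n,\zeta_n]^n$ with differences $\delta_n\to0$.

Under any admissible law, $\sum_m(z_m^2-\mathbb E[z_m^2\mid\mathcal F_{m-1}])$ has variance at most $c_n\zeta_n^2$. By Chebyshev's inequality, $\xi_n\ne g(S_n)$ has probability at most $c_n\zeta_n$. Hence (7) gives
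$$V_n(g,b)\le W_0+o(1),$$
where $W$ is the recursion of theorem 4.3 for $\xi_n$.

Take the adversary's pair $(z_m,y_m)$ from that proof, which has $N_0=W_0$. Stop it also when $\sum z_m^2$ reaches $c_n+2e_n$. If $\sum y_m^2<b$ at that time, property 3 gives $N=0$. In every case, the stopped pair ends with
$$N\le g(S)\qquad\text{or}\qquad\sum y_m^2\ge b.\tag{13}$$
Its increments are uniformly $o(1)$. It also satisfies $\sum z_m^2\le c+o(1)$, $\sum y_m^2\le b+o(1)$ and $0\le N\le1+o(1)$.

Put $X_m=\sum_{j\le m}z_j$ and $A_m=\sum_{j\le m}\mathbb E[z_j^2+y_j^2\mid\mathcal F_{j-1}]$. Let $Y^n_t$ be the value of $(X,N)$ at the last $m$ with $A_m\le t$. This index is a stopping time because $A$ is predictable. The difference between $A_n$ and $\sum(z_m^2+y_m^2)$ tends to zero in $L^2$. So the pair has finished by time $c+b+1$ with probability tending to one.

Pass to a subsequence realizing $\limsup V_n$ and apply the fact above. Let $(X,N)$ be the limit. The products $\prod(1+z_m)$ converge jointly to $S=\exp(X-\langle X\rangle/2)$, which is a martingale because $\langle X\rangle\le c$. Condition (13) is closed and passes to the limit. After rescaling time, $(S,N)$ satisfies (12). Thus $\limsup V_n\le R_c$.

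*Lower bound.* Deterministic paths in $[-h_n,h_n]^n$ are admissible. So $V_n$ dominates the value of the pathwise game on that set.

Fix a pair satisfying (12). Fix $\varepsilon>0$, $b'<b$, $0<\eta<\sqrt b-\sqrt{b'}$, and a large $\lambda$. With an independent Brownian motion $B$ from $0$, let $S'$ be the stochastic exponential of
$$\sqrt{1-\alpha}\int\frac{dS}S+\sqrt{\alpha c/2}\;B.$$
Its logarithm has strictly increasing quadratic variation, with total at most $c(1-\alpha/2)$. By choosing $\alpha$ small, we make $\mathbb P(g(S'_1)<g(S_1)-\varepsilon)$ as small as we wish.

Sample each time the return of $S'$ since the previous sample reaches $\pm h_n$, capping the times at $1$. The mesh tends to zero almost surely, so the sampled quadratic variations converge in probability. Since $nh_n^2\ge c$, the $n$th sampling time equals $1$ with probability tending to one.

Stop $N$ if it moves by $1/\lambda$ within one sampling interval. The probability of this tends to zero. Lemma 4.1 now bounds the pathwise value with budget $b'$ below by $N_0-2\varepsilon$ for large $n$. Use (3), and let $b'\uparrow b$ and $\varepsilon\downarrow0$. □

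### 7.2 The sharp premium over Black–Scholes

Let $G_t=e^{B_t-t/2}$ with $B_0=0$, and let $\beta(g)=\sup_{\tau\le c}\mathbb Eg(G_\tau)$. This is the American Black–Scholes price at zero interest. For convex $g$ it equals the European price $\mathbb Eg(G_c)$.

**Theorem 7.2.** *For $g$ as in theorem 7.1,*
$$\beta(g)\le\lim_nV_n(g,b)\le F_b(\beta(g)).\tag{14}$$
*For the digital call with strike $K>1$,*
$$\lim_nV_n(\mathbf 1_{[K,\infty)},b)=F_b(p_K),\qquad p_K=\mathbb P\Big(\max_{t\le c}G_t\ge K\Big).\tag{15}$$
*Consequently, for every $b$ and $c$, the supremum of the limiting premium over the payoffs of theorem 7.1 is exactly $\Phi_b$.*

*Proof. The bounds.* For a Brownian stopping time $\tau\le c$, take $S_t=G_{ct\wedge\tau}$ and $N_t=\mathbb E[g(S_1)\mid\mathcal F_t]$. This pair satisfies (12), so $R_c\ge\beta$.

Conversely, take any pair satisfying (12). By the Dambis–Dubins–Schwarz theorem, $N$ is a Brownian motion run on the clock $\langle N\rangle$. Apply lemma 2.2(a) with $\sigma=\langle N\rangle_1\wedge b$ and $Y=g(S_1)$, and then proposition 2.4:
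$$N_0\le\rho_b(\operatorname{Law}g(S_1))\le F_b(\mathbb Eg(S_1))\le F_b(\beta(g)).$$
The last step uses the same time change for $S$.

*A shadow for the digital.* Let $S_t$ be $G_{ct}$ stopped at $K$, and put $P_t=\mathbb P(S_1=K\mid\mathcal F_t)$. This is a continuous martingale from $p_K$ with $P_1\in\{0,1\}$. Solve the pathwise equation
$$dq_t=\big(\partial_pF(P_t,b-q_t)\big)^2\,d\langle P\rangle_t,\qquad q_0=0.$$
Its coefficient is locally Lipschitz for $0<P<1$ and $q<b$. So an adapted solution exists until $P$ reaches $\{0,1\}$ or $q$ reaches $b$.

By Itô's formula and (2), $N_t=F(P_t,b-q_t)$ is a bounded continuous martingale with $\langle N\rangle=q$. Freeze it at its limit at the end of this interval. If $\langle N\rangle_1<b$, then $N_1=P_1$. Hence $R_c(g,b)\ge F_b(p_K)$ whenever $g\ge\mathbf 1_{[K,\infty)}$.

*Conclusion.* Let $1<K_1<K_2$, and let $g$ be continuous with $\mathbf 1_{[K_2,\infty)}\le g\le\mathbf 1_{[K_1,\infty)}$. Then $\beta(g)\le p_{K_1}$, so
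$$F_b(p_{K_2})\le\lim_nV_n(g,b)\le F_b(p_{K_1}).$$
The map $K\mapsto p_K$ is continuous from $(1,\infty)$ onto $(0,1)$. Sandwiching the digital between such payoffs proves (15). The same payoffs show that the premium can be made arbitrarily close to $\Phi_b$. □

**Remark 7.3 (A finite PDE limit).** Regard the price (15) as a function $V(c,s,b)$ of the variance, the spot price $s<K$ and the budget. Equation (2) and the Black–Scholes equation give
$$V_c+s^2V_s^2\,V_b=\tfrac12s^2V_{ss}.$$
This is a curvature-type equation with two clocks, one for each player. Its part that is stationary in $c$ is (2), which becomes the heat equation when wealth is used as the space variable.

## 8 Related Work

**Sequential games.** The pricing game is due to [2], and [1] gives an explicit hedge under a cumulative variance constraint. The plan of pairing a restriction on the player with a relaxed transport problem from a point mass is taken from Chen [6]. His constraints concern positions, as do those of Cvitanić and Karatzas [9]. The product in lemma 4.1 is a standard betting martingale [15].

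**Variance clocks.** Bick [4] and Vovk [17] hedge on the clock given by the variance of the asset. The claims in [18] are also timed by that variance. Here the clock is the variance of the hedge, which the player controls.

**Skorokhod embedding.** Hobson [10] introduced embeddings into robust pricing. The filling rule and its extremal properties go back to Rost [14] and Chacon [5]; see also [7]. The occupation comparison in theorem 2.3 is an instance of these properties, reproved here for completeness. Cox and Wang [8] use Rost's embedding to bound variance options, and Kim and Kim [12] develop its relation to the Stefan problem. Embeddings that must be completed by a deadline are studied in [3]. Our deadline ends a constraint and leaves the embedding time unrestricted.

**Geometric flows.** Soner and Touzi [16] and Kohn and Serfaty [13] obtain curvature flows from target problems and from deterministic games.

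We are not aware of earlier versions of the duality in theorem 4.3 or of the price formulas (8) and (15).

## 9 Discussion and Open Problems

For the bounded claims and small-move games treated here, a fixed risk budget has a cost that does not grow with the trading frequency. In the limit, that cost decays at least as fast as $e^{-\pi^2b/2}$. It can be computed exactly for all Borel European payoffs in the model-free game, and for digital calls against a variance-constrained adversary.

Three questions remain open.

1. **Puts with finite variance.** Theorem 7.1 identifies the limit as a control problem, but we have no closed form for it. We also do not prove a general PDE characterization extending remark 7.3.
2. **Rates.** Theorem 4.3 is quantitative. The limits in theorems 5.1, 6.1 and 7.1 are proved without rates.
3. **Unbounded claims.** Ordinary calls are outside our results. It would be useful to know which unbounded claims have a finite price under a risk budget.

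## References

[1] J. Abernethy, P. L. Bartlett, R. Frongillo and A. Wibisono. How to hedge an option against an adversary: Black-Scholes pricing is minimax optimal. *NeurIPS*, 2013.

[2] J. Abernethy, R. Frongillo and A. Wibisono. Minimax option pricing meets Black-Scholes in the limit. *STOC*, 2012.

[3] S. Ankirchner, D. Hobson and P. Strack. Finite, integrable and bounded time embeddings for diffusions. *Bernoulli*, 21, 2015.

[4] A. Bick. Quadratic-variation-based dynamic strategies. *Management Science*, 41, 1995.

[5] R. M. Chacon. *Barrier Stopping Times and the Filling Scheme*. PhD thesis, University of Washington, 1985.

[6] E. Chen. Constraint relaxation in optimal transport dualizes to action-space bounds in sequential games. Preprint.

[7] A. M. G. Cox and G. Peskir. Embedding laws in diffusions by functions of time. *Annals of Probability*, 43, 2015.

[8] A. M. G. Cox and J. Wang. Optimal robust bounds for variance options. Preprint, 2013.

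[9] J. Cvitanić and I. Karatzas. Hedging contingent claims with constrained portfolios. *Annals of Applied Probability*, 3, 1993.

[10] D. Hobson. Robust hedging of the lookback option. *Finance and Stochastics*, 2, 1998.

[11] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Second edition, Springer, 2003.

[12] I. C. Kim and Y.-H. Kim. The Stefan problem and free targets of optimal Brownian martingale transport. *Annals of Applied Probability*, 34, 2024.

[13] R. V. Kohn and S. Serfaty. A deterministic-control-based approach to motion by curvature. *Communications on Pure and Applied Mathematics*, 59, 2006.

[14] H. Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14, 1971.

[15] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[16] H. M. Soner and N. Touzi. Dynamic programming for stochastic target problems and geometric flows. *Journal of the European Mathematical Society*, 4, 2002.

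[17] V. Vovk. Continuous-time trading and the emergence of probability. *Finance and Stochastics*, 16, 2012.

[18] Robust hedging of variance-budget claims with fixed-date variance options. arXiv:2612.26659, 2026.
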